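# How Many Samples Does Q-Learning Need on a Given MDP? A Tight Instance-Wise Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discounted Markov decision process (MDP) with effective horizon $H=1/(1-\gamma)$. Li, Cai, Chen, Wei and Chi showed that synchronous Q-learning, with constant or rescaled linear learning rates, needs $\widetilde\Theta(H^4/\varepsilon^2)$ iterations in the worst case. This paper determines how many iterations it needs on *each* MDP, under the *best* deterministic learning-rate schedule for that MDP. Up to logarithmic factors and an additive term $H^3/\varepsilon$, the answer is $W_\varepsilon^2/\varepsilon^2$, where $W_\varepsilon$ is a Gaussian width of the time-resolved occupancy measures of $\varepsilon$-optimal policies. One geometrically decaying schedule attains this on all MDPs at once. Two consequences follow. (1) The excess over the minimax rate $H^3/\varepsilon^2$ is bounded by the entropy of near-optimal policies. In particular, Q-learning is minimax optimal for optimal stopping. (2) Up to the same slack, Q-learning never beats the model-based plug-in estimator. It can lose to it by a factor $H^3$, and by no more.

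**Keywords:** Q-learning, instance-dependent complexity, learning rates, Gaussian width, lower bound, over-estimation

## 1 Introduction

The worst-case behavior of Q-learning (Watkins and Dayan, 1992) is well understood in the synchronous setting, where each iteration draws one sample per state-action pair. Li et al. (2024) proved that entrywise accuracy $\varepsilon$ takes $\widetilde\Theta(H^3/\varepsilon^2)$ iterations with one action and $\widetilde\Theta(H^4/\varepsilon^2)$ with two or more. The minimax rate is $H^3/\varepsilon^2$ in both cases (Azar et al., 2013).

Their lower bound concerns one MDP, built around two identical actions, and two families of learning rates. It does not tell us whether another MDP suffers from over-estimation, how badly, or whether tuning would help. Linearizing around an optimal policy cannot tell us either, because it discards the maximum that causes the bias. We therefore ask:

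> *Given an MDP, how many samples does the best-tuned Q-learning need?*
>
> *On which MDPs does it fall behind the model-based approach, and by how much?*

### 1.1 Main contributions

Throughout, $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide logarithmic factors.

- **A two-sided formula for every MDP.** The best-tuned Q-learning needs $\widetilde\Theta(W_\varepsilon^2/\varepsilon^2)$ iterations, up to an additive $\widetilde O(H^3/\varepsilon)$ (Theorem 1). No action gap, uniqueness or mixing assumption is made.
- **One schedule is optimal everywhere.** The lower bound allows any sequence of learning rates in $[0,1]$, chosen with full knowledge of the MDP. The matching upper bound uses a geometric sequence that depends only on $\gamma$ and the number of iterations.
- **A criterion for minimax optimality.** If near-optimal policies have discounted entropy at most $\mathcal E$, then $\widetilde O(H^3(1+\mathcal E)/\varepsilon^2)$ iterations suffice (Theorem 2).
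- **The instance-wise gap to model-based learning.** The ratio of the two sample complexities lies between $1$ and $H^3$, and $H^3$ occurs (Theorem 3). The extremal example adds a noiseless "wait" action to a Markov reward process.

| Result | Scope | Learning rates | Iterations |
|---|---|---|---|
| Wainwright (2019a) | each MDP, upper bound | rescaled linear | $\sigma_{\max}^2H^3/\varepsilon^2$ |
| Li et al. (2024) | worst case, one action, two-sided | constant, rescaled linear | $H^3/\varepsilon^2$ |
| Li et al. (2024) | worst case, two-sided | constant, rescaled linear | $H^4/\varepsilon^2$ |
| **Theorem 1** | **each MDP, two-sided** | **best of all schedules** | $W_\varepsilon^2/\varepsilon^2$ |

*Table 1: Leading terms, with logarithms omitted. Here $\sigma_{\max}$ is the largest standard deviation of a Bellman update at the optimum.*

### 1.2 Related works

**Worst-case guarantees.** Li et al. (2024) is the closest work; Chen et al. (2026a) survey the area. Variance reduction attains the minimax rate (Sidford et al., 2018; Wainwright, 2019b), now at all accuracies (Chen et al., 2026b). Peng (2026) sharpens the transient term of asynchronous Q-learning while keeping the quartic statistical term.

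**Instance-dependent guarantees.** Khamaru et al. (2021) prove local minimax lower bounds and analyze variance-reduced Q-learning against them. Li et al. (2023) analyze averaged Q-learning under a Lipschitz condition on the greedy policy. Zhang et al. (2024) show that, for a fixed problem and a constant learning rate $\eta\to0$, ties can produce a stationary bias of order $\sqrt\eta$. We know of no earlier two-sided finite-sample characterization of plain Q-learning that holds for every MDP.

**Learning rates.** Geometric decay is known to help the last iterate in least squares (Ge et al., 2019). Bonnerjee et al. (2026) study Q-learning with rates that decay to zero at a prescribed final time.

**Techniques.** Localized Gaussian widths govern constrained least squares (Chatterjee, 2014). Our proofs borrow total variance bounds (Azar et al., 2013), potential-based shaping (Ng et al., 1999), the level-1 inequality (see O'Donnell, 2014, Chapter 5), information bounds on selection bias (Russo and Zou, 2016), and a leave-one-out argument (Agarwal et al., 2020).

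## 2 Background and algorithms

**Discounted MDPs.** Let $\mathcal S$ be a finite state space, $\mathcal A_s\subseteq\mathcal A$ the actions available at $s$, and $\mathcal Z$ the set of pairs $z=(s,a)$. The rewards $r(z)\in[0,1]$ are deterministic, and $P$ is the transition matrix. We assume $\gamma\ge 3/4$ and $0<\varepsilon\le1$, and set $L=\log(|\mathcal Z|H/\varepsilon)$.

The optimal values satisfy $Q^\star=r+\gamma PV^\star$ and $V^\star(s)=\max_aQ^\star(s,a)$. Define the gaps and noise levels
$$g(s,a)=V^\star(s)-Q^\star(s,a),\qquad \sigma^2=\gamma^2\,\mathsf{Var}_P(V^\star),\qquad \sigma_{\max}=\|\sigma\|.$$
Here $\mathsf{Var}_P(V)(z)$ is the variance of $V$ under $P(\cdot\mid z)$, and $\|\cdot\|$ is the maximum norm. Vector inequalities are entrywise. A function of states is also viewed as a function of pairs.

**Q-learning.** Iteration $t$ independently draws one next state for each pair. Let $P_t$ be the resulting 0–1 transition matrix. The update is
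$$Q_t=(1-\eta_t)Q_{t-1}+\eta_t(r+\gamma P_tV_{t-1}),\qquad V_t(s)=\max_aQ_t(s,a).$$
It is monotone and preserves $[0,H]^{\mathcal Z}$. It multiplies constant shifts by $1-\eta_t/H$, and hence contracts the maximum norm by that factor.

Let $T_{\mathsf Q}(\varepsilon)$ be the least $T$ for which some deterministic $\eta_1,\dots,\eta_T\in[0,1]$ achieves
$$\sup_{0\le Q_0\le H}\ \mathbb E\|Q_T-Q^\star\|^2\le\varepsilon^2. \tag{1}$$
The schedule may depend on the MDP. The corresponding sample size is $|\mathcal Z|\,T_{\mathsf Q}(\varepsilon)$.

## 3 Main results: instance-wise sample complexity of synchronous Q-learning

### 3.1 A width of near-optimal policies

Run the MDP in continuous time $y\ge0$ on a rate-one Poisson clock. At each ring the process is killed with probability $1-\gamma$. Otherwise it makes a transition, and a possibly time-dependent policy picks the next action. Let $\mu_y(z)$ be the probability of occupying $z$ at time $y$, and let $f_y(z)$ be the rate of entering $z$.

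Formally, a *flow* consists of a probability vector $\mu_0$ on $\mathcal Z$ and a measurable $f\ge0$ with
$$\mu_y=e^{-y}\mu_0+\int_0^ye^{-(y-x)}f_x\,dx,\qquad \sum_af_y(s,a)=\gamma\sum_z\mu_y(z)P(s\mid z). \tag{2}$$
The total mass of $\mu_y$ is $e^{-y/H}$. The *loss* of the flow is
$$\ell(\mu)=\int_0^\infty\langle f_y,g\rangle\,dy=\langle\mu_0,Q^\star\rangle-\int_0^\infty\langle\mu_y,r\rangle\,dy.$$
Let $\mathcal F_\varepsilon$ be the convex set of flows with loss at most $\varepsilon$. With independent standard Brownian motions $B(z)$, define
$$W_\varepsilon=\mathbb E\sup_{\mu\in\mathcal F_\varepsilon}\Big|\sum_{z}\sigma(z)\int_0^\infty\mu_y(z)\sqrt{1+y}\;dB_y(z)\Big|. \tag{3}$$
Thus $W_\varepsilon$ measures how much noise an $\varepsilon$-optimal controller can collect if it sees the noise in advance. The controller can exploit both where it goes and when it arrives.

### 3.2 Tight sample complexity on every MDP

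**Theorem 1.** *There are universal constants $c,C>0$ such that the following hold for every MDP.*

*(a) Let $T\ge CL^3\big(W_\varepsilon^2/\varepsilon^2+H^3/\varepsilon\big)$, and take*
$$\eta_t=\alpha(1+\alpha)^{T-t},\qquad\text{where }(1+\alpha)^T=1+2H\log T. \tag{4}$$
*Then for any $0\le Q_0\le H$, we have $\|Q_T-Q^\star\|\le\varepsilon/2$ with probability at least $1-T^{-9}$. In particular, (1) holds.*

*(b) Conversely,*
$$T_{\mathsf Q}(\varepsilon)\ \ge\ \frac{c\,W_\varepsilon^2}{L^{11}\varepsilon^2}-\frac{2H^3}{\varepsilon}.$$

The additive term $H^3/\varepsilon$ never exceeds the minimax rate. We have not optimized the powers of $L$.

**Remark 1 (The weight $\sqrt{1+y}$).** The time $y$ corresponds to the sum of the learning rates still to come. Those rates are spent in at most $T$ iterations, so their typical size is at least of order $y/T$. Schedule (4) obeys $\eta_t=\alpha(1+\sum_{j>t}\eta_j)$ with $\alpha=\widetilde O(1/T)$. It therefore meets this constraint at all scales simultaneously.

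**Remark 2 (The hard instance of Li et al.).** Their state 1 has two identical actions with $\sigma^2\asymp H$, and is occupied for time of order $H$. Choosing at each ring the action with the larger upcoming noise gives $W_\varepsilon\gtrsim\sigma H^{3/2}\asymp H^2$; see (5). So under criterion (1), their $H^4/\varepsilon^2$ lower bound extends to arbitrary schedules, up to the additive term.

### 3.3 When Q-learning is minimax optimal

Let $\mathcal E_\varepsilon$ be the largest value of $\mathbb E\sum_{t\ge0}\gamma^t\log\frac1{\pi(a_t\mid s_t)}$ over initial laws $\nu$ and stationary policies $\pi$ with $\langle\nu,V^\star-V^\pi\rangle\le\varepsilon$.

**Theorem 2.** *Every MDP satisfies $W_\varepsilon^2\le CH^3\big(\log(2|\mathcal Z|)+\mathcal E_{2\varepsilon}\big)$. Consequently, schedule (4) achieves (1) within*
$$\widetilde O\big(H^3(1+\mathcal E_{2\varepsilon})/\varepsilon^2\big)$$
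*iterations.*

Since $\mathcal E_{2\varepsilon}\le H\log|\mathcal A|$, both worst-case rates in Table 1 are special cases.

Next, suppose that each state has a default action, and that every $2\varepsilon$-optimal policy takes at most $K$ other actions in discounted expectation. Bound entropy by cross-entropy against the law that puts mass $1/(H|\mathcal A|)$ on each non-default action. This gives
$$\mathcal E_{2\varepsilon}\le K\log(H|\mathcal A|)+2.$$
In optimal stopping, where no choice remains after "stop", we can take $K=1$. This class contains all Markov reward processes, for which $H^3/\varepsilon^2$ samples per state are necessary (Pananjady and Wainwright, 2021). Hence *Q-learning is minimax optimal for optimal stopping, up to logarithms, however many ties there are.*

## 4 Key analysis ideas

### 4.1 Notation and three elementary facts

We write $\lesssim$ for inequality up to a universal constant. In the proof of Theorem 1 we always have $T\ge H^3/\varepsilon$, and we set $\Lambda=C_0\log(|\mathcal Z|T)$ for a large constant $C_0$. A term is *negligible* if it is at most $T^{-5}$. Put
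$$(\mathsf MD)(s)=\max_a\{D(s,a)-g(s,a)\},\qquad \eta_j^{(t)}=\eta_j\prod_{j<i\le t}(1-\eta_i).$$
Then $V_t-V^\star=\mathsf M(Q_t-Q^\star)$.

For a path $O:[0,\infty)\to\mathbb R^{\mathcal Z}$ and a profile $\varphi\ge0$, define
$$[\mu,O]=\langle\mu_0,O_0\rangle+\int_0^\infty\langle f_y,O_y\rangle\,dy,\qquad O^\varphi_y(z)=\sigma(z)\int_y^\infty e^{-(x-y)}\varphi(x)\,dB_x(z). \tag{5}$$
By (2) and stochastic Fubini, $[\mu,O^\varphi]=\sum_z\sigma(z)\int\mu_y(z)\varphi(y)\,dB_y(z)$. We use (5) as the pathwise version of this integral. Set
$$w(\varphi)=\mathbb E\sup_{\mu\in\mathcal F_\varepsilon}\big|[\mu,O^\varphi]\big|,$$
so that $W_\varepsilon=w(\sqrt{1+y})$.

**Lemma 1 (Potentials).** *Suppose that $\int e^{-y/H}(\|O_y\|+\|U_y\|)\,dy<\infty$, where $U_y\in\mathbb R^{\mathcal S}$. Suppose also that*
$$D_y=O_y+\int_y^\infty e^{-(x-y)}\gamma PU_x\,dx$$
*for $y=0$ and for almost every $y$. Then every flow satisfies*
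$$[\mu,O]=\langle\mu_0,D_0\rangle+\int_0^\infty\langle f_y,D_y-U_y\rangle\,dy. \tag{6}$$
*If $U=\mathsf MD$, then $D_0(z)$ is the maximum of $[\mu,O]-\ell(\mu)$ over flows started at $z$. If in addition $S:=\sup_{\mathcal F_\varepsilon}|[\mu,O]|\le\varepsilon/2$, then $\|D_0\|\le S$.*

*Proof.* By (2) and Fubini, $[\mu,D-O]=\int\langle\mu_y,\gamma PU_y\rangle dy=\int\langle f_y,U_y\rangle dy$. This is (6).

If $U=\mathsf MD$, then $D-U\le g$, with equality at greedy actions. This gives the formula for $D_0(z)$.

A zero-loss flow $\mu^\star$ from $z$ shows that $D_0(z)\ge-S$. If $\ell(\mu)>\varepsilon$, mixing $\mu$ with $\mu^\star$ in proportion $\varepsilon/\ell(\mu)$ gives a flow in $\mathcal F_\varepsilon$. Hence $[\mu,O]\le2S\ell(\mu)/\varepsilon\le\ell(\mu)$, and so $D_0(z)\le S$. ∎

Let $\psi(x)=x-x^2/(2H)$. On $[0,H]$ it is concave, increasing and 1-Lipschitz.

**Lemma 2 (Total variance).** *For $b\in[0,H]^{\mathcal S}$,*
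$$\gamma P\psi(b)+\frac{\gamma\,\mathsf{Var}_P(b)}{2H}\le\psi(\gamma Pb). \tag{7}$$
*Every flow satisfies $\int_y^\infty\langle\mu_x,\sigma^2\rangle\,dx\le H^2e^{-y/H}$.*

*Proof.* Expanding the squares gives (7). Let $\Phi=\psi(\gamma PV^\star)$, so that $0\le\Phi\le\psi(V^\star)\le H/2$. By (2) and (7),
$$\tfrac{d}{dy}\langle\mu_y,\Phi\rangle\le\langle\mu_y,\gamma P\psi(V^\star)-\Phi\rangle\le-\langle\mu_y,\sigma^2\rangle/(2H).$$
Integrating proves the second claim. ∎

**Lemma 3 (Widths).** *The functional $w$ is positively homogeneous, subadditive and monotone. If $v_y$ is the largest standard deviation of an entry of $O_y^\varphi$, then*
$$w(\varphi)\lesssim\sqrt{\log(2|\mathcal Z|)}\Big(v_0+\int_0^\infty e^{-y/H}v_y\,dy\Big).$$
*In particular, $W_\varepsilon^2\lesssim\sigma_{\max}^2H^3\log(2|\mathcal Z|)$.*

*Proof.* The path $O^\varphi$ is linear in $\varphi$. Increasing $\varphi$ amounts, in law, to adding an independent centered process, so monotonicity follows from Jensen's inequality. Finally, $|[\mu,O]|\le\|O_0\|+\int e^{-y/H}\|O_y\|\,dy$. ∎

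### 4.2 Proof outline for Theorem 1(a)

Let $\xi_t=\gamma(P_t-P)V^\star$ and $\Delta_t=Q_t-Q^\star$. If $Q_0=Q^\star$, then
$$\Delta_t=\sum_{j\le t}\eta_j^{(t)}\big(\xi_j+\gamma P_j\mathsf M\Delta_{j-1}\big). \tag{8}$$
Replacing the last $P_j$ by $P$ gives a recursion with additive noise. We couple it to the equation in Lemma 1, whose solution is controlled by $W_\varepsilon$.

Restoring $P_j$ needs care, because earlier errors can be much larger than $\varepsilon$. We dominate (8) by the average of two terms: a surrogate with doubled noise, and a concave function of that surrogate's mean. Inequality (7) then pays for the extra noise. The details are in Appendix B.

### 4.3 Proof outline for Theorem 1(b)

Take a schedule of $n=T_{\mathsf Q}(\varepsilon)$ positive rates satisfying (1), and let $T=\max\{n,\lceil H^3/\varepsilon\rceil\}$. With the same samples, the runs from $Q_0=0$ and $Q_0=H$ differ by $H\prod_t(1-\eta_t/H)$. This must be at most $2\varepsilon\le H/2$. Therefore
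$$\sum_{t\le n}\eta_t\ge H/2. \tag{9}$$
From now on, consider the run from $Q_0=Q^\star$.

The main idea is that the advantage $V_t(s)-Q_t(s,a)$ is nonnegative. A nonnegative variable cannot correlate strongly with the noise unless its mean is large. On the other hand, the mean advantages telescope along a trajectory to the final bias, which is at most $\varepsilon$.

It follows that the linear response of the algorithm to its own noise is a potential whose residuals are small along every near-optimal flow. Identity (6) converts this into a bound on the width, one scale at a time.

**Lemma 4.** *For $1\le\tau\le H/2$ and $Y=20\tau\Lambda$, we have $\sqrt Y\,w(\mathbf 1_{[Y,2Y]})\lesssim\Lambda^{9/2}\varepsilon\sqrt T$.*

**Lemma 5.** *We have $\sigma_{\max}\lesssim\varepsilon\sqrt T$.*

Both are proved in Appendix C. To finish, split $[0,\infty)$ into three parts.

- The interval $[0,20\Lambda]$ contributes $O(\Lambda^2\sigma_{\max})$ to $W_\varepsilon$, by Lemma 3.
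- The intervals $[Y,2Y]$ for $\tau=1,2,4,\ldots\le H/2$ are covered by Lemma 4.
- The remaining tail starts beyond $10H\Lambda$ and is negligible, by Lemma 3.

Hence $W_\varepsilon^2\lesssim\Lambda^{11}\varepsilon^2T$. If $T\le|\mathcal Z|H^5/\varepsilon^2$, then $\Lambda\lesssim L$. Otherwise $W_\varepsilon^2\lesssim\varepsilon^2T$ directly from Lemma 3. Since $T\le n+2H^3/\varepsilon$, part (b) follows.

## 5 Extension: comparison with the model-based approach

The plug-in estimator $\widehat Q$ is the optimal Q-function of the empirical MDP. Let $T_{\mathsf{MB}}(\varepsilon)$ be the least number of samples per pair for which $\mathbb E\|\widehat Q-Q^\star\|^2\le\varepsilon^2$.

**Theorem 3.** *(a) On every MDP,*
$$T_{\mathsf{MB}}(\varepsilon)\le\widetilde O\big(T_{\mathsf Q}(\varepsilon)+H^3/\varepsilon\big),\qquad T_{\mathsf Q}(\varepsilon)\le\widetilde O\big(H^3\,T_{\mathsf{MB}}(\varepsilon)+H^3/\varepsilon\big).$$

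*(b) For every large enough $H$, there is an MDP with two actions and $O(H^2)$ states such that, for all $\varepsilon\le1/H$,*
$$T_{\mathsf{MB}}(\varepsilon)=\widetilde O(H/\varepsilon^2),\qquad T_{\mathsf Q}(\varepsilon)=\widetilde\Omega(H^4/\varepsilon^2).$$

**Construction of the hard instance.** Take two groups of $N=2\lceil H^2\rceil$ states each.

- The action *move* earns reward $1$ in the first group and $0$ in the second. With probability $1-1/H$ it leads to a uniform state of the same group, and otherwise to a uniform state of the other group. Let $V$ be the value of always moving.
- The action *wait* stays at $s$ with certainty and earns $V(s)/H$.

Then $V^\star=V$ and all gaps vanish. The values of the two groups differ by $H/(1+2\gamma)$. So $\sigma^2\asymp H$ for *move*, while $\sigma=0$ for *wait*.

Each state has only one noisy action. However, $Q_t(s,\text{wait})$ is a delayed copy of $V_t(s)$. The algorithm thus maximizes over a stale and a fresh version of one estimate, and this is enough to create the full $H^4$ cost. Theorem 3 is proved in Appendix E.

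## 6 Concluding remarks

A single Gaussian width determines the sample complexity of optimally tuned Q-learning on each MDP, and geometric learning rates attain it. The characterization holds up to logarithms and the additive term $H^3/\varepsilon$, which we do not claim is sharp.

The results concern the last iterate, synchronous sampling, worst-case initialization, and deterministic rates shared by all pairs. Averaged iterates, data-dependent rates and Markovian samples are not covered.

## Appendix A. Probabilistic tools

We use three standard results.

**Freedman's inequality** (Freedman, 1975). Suppose that martingale differences are bounded by $R$ and that their conditional variances sum to at most $v$. Then their sum exceeds $\sqrt{2vx}+2Rx/3$ with probability at most $e^{-x}$.

**Gaussian concentration** (Boucheron et al., 2013, Chapter 5). Consider the supremum of a separable Gaussian process with arbitrary means and with variances at most $v$, and suppose that it is integrable. It deviates from its mean by more than $\sqrt{2vx}$ with probability at most $2e^{-x}$.

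**Strong approximation** (Sakhanenko, 1984; see Zaitsev, 2013). Let $X_1,\dots,X_n$ be independent and centered, with $|X_i|\le R$. They can be coupled with independent centered Gaussians $X_i'$ of the same variances so that
$$\mathbb E\exp\Big(\frac cR\max_{k\le n}\Big|\sum_{i\le k}(X_i-X_i')\Big|\Big)\le1+\sqrt n,$$
where $c>0$ is universal.

## Appendix B. Upper bound (Theorem 1(a))

### B.1 Preliminaries

The rates (4) sum to $2H\log T$, so the initialization affects $Q_T$ by at most $H/T^2$. We may therefore take $Q_0=Q^\star$.

We have $\alpha\lesssim\Lambda/T$ and $\max_t\eta_t=\eta_1\lesssim H\Lambda^2/T$. Put $\rho=H\sqrt{\eta_1\Lambda}$. By Lemma 3, $\Lambda\lesssim L$ at the smallest admissible $T$. Since $T/\Lambda^3$ is increasing in this range, taking $C$ large ensures
$$\rho^2\le c_1\varepsilon,\qquad \alpha\Lambda W_\varepsilon^2\le c_1\varepsilon^2, \tag{10}$$
with $c_1$ as small as we wish. Each of the events below holds with probability at least $1-T^{-10}$, simultaneously over all pairs and iterations.

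Fix a deterministic optimal policy $\pi^\star$, and let $(\Pi D)(s)=D(s,\pi^\star(s))$. Define the surrogates
$$\widetilde\Delta_t=\sum_{j\le t}\eta_j^{(t)}\big(2\xi_j+\gamma P\mathsf M\widetilde\Delta_{j-1}\big),\qquad \Delta^{\rm lin}_t=\sum_{j\le t}\eta_j^{(t)}\big(\xi_j+\gamma P\Pi\Delta^{\rm lin}_{j-1}\big).$$
Let $q_t=\mathbb E\widetilde\Delta_t$ and $b_t=\mathbb E\,\mathsf M\widetilde\Delta_t$. Then
$$q_t=\sum_{j\le t}\eta_j^{(t)}\gamma Pb_{j-1},\qquad b_t\ge\mathsf Mq_t,$$
so both are nonnegative by induction.

### B.2 Step 1: controlling the surrogates

We show that $q_t,b_t\le H$ and $q_T\le\varepsilon/8$, and that with high probability
$$\|\widetilde\Delta_T\|,\ \|\Delta_T^{\rm lin}\|\le\varepsilon/10,\qquad \|\mathsf M\widetilde\Delta_t-b_t\|,\ \|\Delta_t^{\rm lin}\|\lesssim\rho\quad\text{for all }t. \tag{11}$$

*Coupling.* Set $y_t=-\sum_{j>t}\log(1-\eta_j)$. Let $\varphi^2=2\eta_t/(2-\eta_t)$ on $[y_t,y_{t-1})$, and let $\varphi=0$ beyond $y_0$. Since $\eta_t=\alpha(1+\sum_{j>t}\eta_j)$,
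$$\varphi(y)^2\le\min\{2\eta_1,\ 2\alpha(1+y)\}.$$

Write $O=O^\varphi$. The increments $O_{y_t}-(1-\eta_t)O_{y_{t-1}}$ are independent Gaussians with variances $\eta_t^2\sigma^2$, which match those of $\eta_t\xi_t$. Apply strong approximation to each pair with $R=\eta_1H$, and sum by parts. This gives a coupling with
$$\max_t\Big\|O_{y_t}-\sum_{j\le t}\eta_j^{(t)}\xi_j\Big\|\lesssim\eta_1H\Lambda=\rho^2/H.$$

*Discretization.* Gaussian tail bounds and the Brownian maximal inequality show that $\sup_y\|O_y\|\lesssim\rho$, and that $O$ oscillates by $O(\rho^2/H)$ on each $[y_t,y_{t-1}]$. Let $D$ be the bounded solution of the $\gamma$-contractive equation
$$D_y=2O_y+\int_y^\infty e^{-(x-y)}\gamma P\mathsf MD_x\,dx.$$
Then $\sup_y\|D_y\|\lesssim H\rho$. So $D$ also oscillates by $O(\rho^2/H)$ on each interval.

For $j\le t$, the integral of $e^{-(x-y_t)}$ over $[y_j,y_{j-1}]$ equals $\eta_j^{(t)}$. Hence $E=\max_t\|\widetilde\Delta_t-D_{y_t}\|$ obeys $E\le\gamma E+O(\rho^2/H)$, which gives
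$$E\lesssim\rho^2.$$

*The last iterate.* Each $[\mu,O]$ with $\mu\in\mathcal F_\varepsilon$ has standard deviation $O(w(\varphi))$. Gaussian concentration and Lemma 3 give
$$\sup_{\mathcal F_\varepsilon}|[\mu,2O]|\lesssim\sqrt\Lambda\,w(\varphi)\lesssim\sqrt{\alpha\Lambda}\,W_\varepsilon.$$
By (10) and Lemma 1, $\|\widetilde\Delta_T\|\le\|D_0\|+E\le\varepsilon/10$.

*Earlier iterates.* Apply Lemma 1 from time $y$ onward. It expresses $(\mathsf MD_y)(s)$ as a supremum of Gaussians, whose variances are at most $8\eta_1H^2$ by Lemma 2. So $\mathsf MD_{y_t}$ lies within $O(\rho)$ of a deterministic vector, and therefore so does $\mathsf M\widetilde\Delta_t$.

Since $\|\widetilde\Delta_t\|\le2H^2$ always, the failure events have a negligible effect on expectations. This proves the claims about $\mathsf M\widetilde\Delta_t$, $q_t$ and $b_t$.

The same argument applies to $\Delta^{\rm lin}$, with $\Pi$ in place of $\mathsf M$ and $O$ in place of $2O$. In that case (6) shows that $D_y(z)$ is the centered Gaussian associated with the flow that follows $\pi^\star$. This completes (11).

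### B.3 Step 2: dominating the true iterates

Let $\beta=C_1\rho^2$ for a large constant $C_1$, and define
$$v_t=\tfrac12\big(\mathsf M\widetilde\Delta_t+\psi(b_t)\big)+\beta,\qquad \Gamma_t=\sum_{j\le t}\eta_j^{(t)}\gamma\,\mathsf{Var}_P(b_{j-1}).$$
The vector $v_t$ depends only on the first $t$ rounds of samples.

While the bound on $\|\mathsf M\widetilde\Delta_t-b_t\|$ in (11) holds, $v_t$ is within $O(\rho)$ of a 1-Lipschitz function of $b_t$. In that case $\mathsf{Var}_P(v_t)\lesssim\mathsf{Var}_P(b_t)+\rho^2$ and $\|v_t\|\lesssim H$. Apply Freedman's inequality, stopped when that bound first fails:
$$\sum_{j\le t}\eta_j^{(t)}\gamma(P_j-P)v_{j-1}\le O\Big(\frac\rho H\sqrt{\Gamma_t+\rho^2}+\frac{\rho^2}H\Big)\le\frac{\Gamma_t}{4H}+\frac\beta H.$$
Also, (7) and concavity give
$$\sum_{j\le t}\eta_j^{(t)}\gamma P\psi(b_{j-1})\le\psi(q_t)-\frac{\Gamma_t}{2H}.$$

Suppose that $\mathsf M\Delta_j\le v_j$ for all $j<t$; this holds for $j=0$. Since $P_j\ge0$, substituting into (8) and using the last two displays yields
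$$\Delta_t\le\tfrac12\big(\widetilde\Delta_t+\psi(q_t)\big)+\beta.$$
Now $q_t\le b_t+g$ implies $\psi(q_t)\le\psi(b_t)+g$. Hence $\mathsf M\Delta_t\le v_t$, which closes the induction.

For the other direction, $\mathsf M\Delta\ge\Pi\Delta$. By (11) and a stopped Azuma inequality,
$$\Big\|\sum_{j\le t}\eta_j^{(t)}\gamma(P_j-P)\Pi\Delta_{j-1}^{\rm lin}\Big\|\lesssim\rho\sqrt{\eta_1\Lambda}=\rho^2/H.$$
The same induction then gives $\Delta_t\ge\Delta_t^{\rm lin}-\beta$.

At $t=T$, the two bounds give $\|\Delta_T\|\le\varepsilon/4$. Adding the initialization error proves the high-probability claim. Since $\|Q_T-Q^\star\|\le H$ always, (1) follows. ∎

## Appendix C. Lower bound (Lemmas 4 and 5)

### C.1 Preliminaries

Continue the run from $Q_0=Q^\star$ beyond iteration $n$ by exact value iteration. That is, take $\eta_t=1$ and $P_t=P$ for $t>n$. Then $\mathbb E\|Q_t-Q^\star\|^2\le\varepsilon^2$ for all $t\ge n$.

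In this appendix, let
$$q_t=\mathbb EQ_t-Q^\star,\qquad b_t=\mathbb EV_t-V^\star,\qquad A_t=V_t-Q_t\ge0,\qquad \bar A_t=\mathbb EA_t=b_t+g-q_t.$$
These satisfy
$$q_{t+1}-q_t=\eta_{t+1}(\gamma Pb_t-q_t),\qquad b_t\ge\mathsf Mq_t. \tag{12}$$
Thus $0\le q_t,b_t\le H$ for all $t$, and $q_t,b_t\le\varepsilon$ for $t\ge n$.

### C.2 Proof of Lemma 5

Fix $z$. By monotonicity of the updates, $Q_n(z)$ increases with $Q_k(z)$ at slope at least $\prod_{k<j\le n}(1-\eta_j)$.

Reveal the samples one at a time. The Doob increment of $Q_n(z)$ due to the sample at $(k,z)$ then has conditional variance at least $(\gamma\eta_k^{(n)})^2\,\mathsf{Var}_P(V_{k-1})(z)$. By Jensen's inequality,
$$\varepsilon^2\ge\sum_{k\le n}(\gamma\eta_k^{(n)})^2\,\mathsf{Var}_P(V^\star+b_{k-1})(z).$$

By (9), $\sum_k\eta_k^{(n)}\ge1/2$. Moreover, $\sum_k\eta_k^{(n)}\gamma^2\mathsf{Var}_P(b_{k-1})\le Hq_n\le H\varepsilon$. The Cauchy–Schwarz and triangle inequalities now give
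$$\varepsilon\sqrt n\ge\sigma(z)/2-\sqrt{H\varepsilon}.$$
Since $T\ge\max\{n,H/\varepsilon\}$, the lemma follows. ∎

### C.3 Proof of Lemma 4

Let $t_0$ be the largest index with $\sum_{t_0<t\le n}\eta_t\ge\tau$. It exists by (9), and the sum is at most $2\tau$. Put
$$t_1=n+\lceil8Y\rceil,\qquad \eta_*=\tau/(2T).$$

The rates in $(t_0,n]$ that are smaller than $\eta_*$ sum to at most $\tau/2$. Sort the others into dyadic classes. This gives a number $\eta_\circ\in[\eta_*,1]$ and a set $G\subseteq(t_0,n]$ such that
$$\eta_\circ\le\eta_k\le2\eta_\circ\quad(k\in G),\qquad m:=\sum_{k\in G}\eta_k\gtrsim\tau/\Lambda.$$

#### Step 1: mean advantages are small along near-optimal flows

Let $\kappa_t=\bar A_t+\gamma\mathsf{Var}_P(b_t)/(2H)$, and define
$$K^-=\sum_{t_0\le t<n}\eta_{t+1}\kappa_t,\qquad K^+=\sum_{n\le t<t_1}\kappa_t.$$
We claim that every flow in $\mathcal F_\varepsilon$ satisfies
$$\int_0^{2Y}\langle f_y,K^+\rangle\,dy+\int_{Y/2}^{2Y}\langle f_y,K^-\rangle\,dy\lesssim Y\varepsilon. \tag{13}$$

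Put $\Psi(x)=x+\psi(x)$. Then $\Psi(q_t)\le\Psi(b_t)+2g-\bar A_t$. Combining this with (7), (12) and concavity gives
$$\eta_{t+1}\kappa_t\le\Psi(q_{t+1})-\Psi(q_t)+\eta_{t+1}\big(\Psi(b_t)-\gamma P\Psi(b_t)+2g\big).$$
Let $J^\pm=\sum_t\eta_{t+1}\Psi(b_t)$, summed over the same ranges as $K^\pm$. Telescoping yields
$$K^\pm\le2\varepsilon+J^\pm-\gamma PJ^\pm+O(Y)\,g.$$

For any $J\in\mathbb R^{\mathcal S}$, equation (2) gives
$$\langle\mu_y,\gamma PJ\rangle=\langle f_y,J\rangle,\qquad \tfrac d{dy}\langle\mu_y,\gamma PJ\rangle=\langle f_y,\gamma PJ-J\rangle. \tag{14}$$
Since $0\le J^+\lesssim Y\varepsilon$, the bound for $K^+$ follows. For $K^-$, it remains to show that $\langle\mu_{Y/2},\gamma PJ^-\rangle\lesssim\tau\varepsilon$.

Define weights by $\theta_{n-1}=1$ and $\theta_{t-1}=\theta_t\big(1-\eta_{t+1}/(2\tau)\big)$. They satisfy $\sum_{t<n}\eta_{t+1}\theta_t\le2\tau$, and $\theta_t\ge1/2$ for $t_0\le t<n$. Set
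$$J=\sum_{t<n}\eta_{t+1}\theta_tb_t,\qquad I=\sum_{t<n}\eta_{t+1}\theta_tq_t.$$
Then $J^-\le4J$ and $I\le J+2\tau g$. Summing (12) by parts, with $q_0=0$, gives $\gamma PJ-I=q_n-I/(2\tau)$. Therefore
$$\gamma PJ\le\Big(1-\frac1{2\tau}\Big)J+2\tau g+\varepsilon.$$
By (14) and Grönwall's inequality,
$$\langle\mu_y,\gamma PJ\rangle\le2\tau He^{-y/(2\tau)}+4\tau\varepsilon.$$
Taking $y=Y/2$ proves (13).

#### Step 2: a small mean forces a small linear response

For a random variable $F$ and $k\in G$, define $c_k(F)\in\mathbb R^{\mathcal Z}$ by
$$c_k(F)(z')=\mathbb E[F\xi_k(z')]/\sigma(z'),$$
with value zero if $\sigma(z')=0$. Let $|\cdot|$ denote the Euclidean norm. Bessel's inequality gives $\sum_k|c_k(F)|^2\le\mathsf{Var}(F)$.

Fix $t$ and $z$. Let $F=A_t(z)\in[0,H]$ and $\bar F=\mathbb EF$. We claim that
$$|c_k(F)|^2\le2\eta_kH\bar F,\qquad \Big(\frac{\eta_*}{\eta_\circ}\sum_{k\in G}|c_k(F)|^2\Big)^{1/2}\lesssim\sqrt\Lambda\,(\bar F+\eta_*H). \tag{15}$$

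Changing all the samples of iteration $k$ changes $F$ by at most $2\eta_kH$, because later updates are nonexpansive. So the conditional expectation of $F$ given those samples is nonnegative and has range at most $2\eta_kH$. Its variance is therefore at most $2\eta_kH\bar F$. This proves the first bound.

For the second, let $F_{k,z'}$ be the conditional expectation of $F-\bar F$ given the single sample at $(k,z')$. These variables are independent, centered and bounded by $4\eta_\circ H$. Let $\Sigma$ be their sum over $k\in G$ and $z'\in\mathcal Z$, and let $v^2=\mathsf{Var}(\Sigma)$. Then
$$\sum_k|c_k(F)|^2\le v^2=\mathbb E[F\Sigma].$$

By Freedman's inequality, $\Sigma\le v\sqrt{2\Lambda}+3\eta_\circ H\Lambda$ outside an event of probability $e^{-\Lambda}$. Since $0\le F\le H$,
$$v^2\le\bar F\big(v\sqrt{2\Lambda}+3\eta_\circ H\Lambda\big)+Hve^{-\Lambda/2}.$$
Hence $v\le\sqrt{2\Lambda}\,\bar F+He^{-\Lambda/2}+(3\eta_\circ H\Lambda\bar F)^{1/2}$. Multiplying by $\sqrt{\eta_*/\eta_\circ}\le1$ gives the second bound.

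#### Step 3: passing from the schedule to the Poisson clock

Apply $c_k$ entrywise to $Q_t$ and $V_t$. For $t\ge k$, independence of the fresh samples gives
$$c_k(Q_{t+1})-c_k(Q_t)=\eta_{t+1}\big(\gamma Pc_k(V_t)-c_k(Q_t)\big). \tag{16}$$
At $t=k$ we have $c_k(Q_k(z))=\eta_k\sigma_k(z)e_z$, where $e_z$ is a basis vector. Here $\sigma_k(z)=0$ if $\sigma(z)=0$, and otherwise
$$\sigma_k(z)=\gamma^2\,\mathsf{Cov}_{P(\cdot\mid z)}(V^\star+b_{k-1},V^\star)/\sigma(z).$$
Thus $|\sigma_k-\sigma|\le\gamma\sqrt{\mathsf{Var}_P(b_{k-1})}$. Put $\bar\sigma=\sum_{k\in G}\eta_k\sigma_k$. The AM–GM inequality gives, entrywise,
$$\sqrt{\eta_*}\,|\bar\sigma-m\sigma|\le K^-+\tau\eta_*H. \tag{17}$$

Let $E_j$ be independent exponential variables with means $\eta_j$. Consider a process that starts at $k$, holds at each $t$ for time $E_{t+1}$, and then moves to $t+1$. Let $p_{k,t}(x)$ be the probability that it is at $t$ at time $x$. Define
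$$u^Q(x)=\sum_{k\in G}\sum_{t\ge k}p_{k,t}(x)\,c_k(Q_t),$$
and define $u^V$ and $u^A=u^V-u^Q$ in the same way.

Kolmogorov's forward equation and (16) give
$$\tfrac d{dx}u^Q=-u^Q+\gamma Pu^V,\qquad u^Q(0;z)=\bar\sigma(z)e_z. \tag{18}$$
This identity is exact, however large or irregular the rates are.

#### Step 4: bounding the kernels

Write $\|\cdot\|_{[x,x']}$ for the norm of $L^2([x,x'];\mathbb R^{\mathcal Z})$. We show that, for each $z$,
$$\begin{aligned}
\sqrt{\eta_*}\,\|u^A(\cdot;z)\|_{[0,2Y]}&\lesssim\sqrt\Lambda\,\big(K^-(z)+K^+(z)+Y\eta_*H\big),\\
\sqrt{\eta_*}\,\|u^A(\cdot;z)\|_{[Y/2,2Y]}&\lesssim\sqrt\Lambda\,\big(K^+(z)+Y\eta_*H\big),\\
\sqrt{\eta_*}\,\|u^Q(\cdot;z)\|_{[Y/2,2Y]}&\lesssim Y\varepsilon.
\end{aligned} \tag{19}$$

*Negligible terms.* Chernoff bounds give
$$\sum_{t\ge t_1}p_{k,t}(x)\le e^{2Y}2^{-8Y}\quad(x\le2Y),\qquad \sum_{t\le n}p_{k,t}(x)\le e^{3\tau-Y/4}\quad(x\ge Y/2).$$
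Both are at most $e^{-\Lambda}$. Also $|G|\le T$, and all the coefficient vectors have norm at most $H$. So we may drop the terms with $t\ge t_1$. On $[Y/2,2Y]$ we may also drop those with $t\le n$.

Let $k^+$ be the successor of $k$ in $G\cup\{n+1\}$. Call a term $(k,t)$ *old* if $k^+\le t$, and *recent* otherwise.

*Old terms.* Fix $t$, and let $S_k=E_{k+1}+\dots+E_{t+1}$. For any $j\in(k,t+1]$, the density of $S_k$ at $x$ equals
$$\mathbb P(S_k-E_j\le x<S_k)/\eta_j.$$
Taking $j=t+1$ identifies this density as $p_{k,t}(x)/\eta_{t+1}$. Now take $j=k^+$. The intervals $[S_k-E_{k^+},S_k)$ are disjoint as $k$ varies, and $\eta_{k^+}\ge\eta_\circ$. Hence
$$\sum_{k\text{ old}}p_{k,t}(x)\le\eta_{t+1}/\eta_\circ,\qquad\int_0^\infty p_{k,t}(x)\,dx=\eta_{t+1}.$$
By Cauchy–Schwarz, for any $F$,
$$\Big\|\sum_{k\text{ old}}p_{k,t}\,c_k(F)\Big\|_{[0,\infty)}\le\eta_{t+1}\Big(\frac1{\eta_\circ}\sum_k|c_k(F)|^2\Big)^{1/2}.$$
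For $F=A_t(z)$, apply the second bound of (15). For $F=Q_t(z)$ with $t>n$, use $\mathsf{Var}(F)\le\varepsilon^2$. Summing over $t$ bounds the old terms as required in (19).

*Recent terms.* These have $t\le n$, so they matter only in the first line of (19). For each $k$, Jensen's inequality and the first bound of (15) give
$$\sqrt{\eta_*}\,\Big\|\sum_{k\le t<k^+}p_{k,t}\,c_k(A_t(z))\Big\|_{[0,\infty)}\le\Big(2\eta_*\eta_kH\sum_{k\le t<k^+}\eta_{t+1}\bar A_t(z)\Big)^{1/2}.$$
The right side is at most $\eta_*\eta_kH+\sum_{k\le t<k^+}\eta_{t+1}\bar A_t(z)$. The ranges of $t$ are disjoint for different $k$, so summing over $k$ completes (19).

#### Step 5: putting everything together

Let $\varphi=\mathbf 1_{[Y,2Y]}$. Define the Gaussian paths
$$U_y(s)=\int_y^\infty\varphi(x)\langle u^V(x-y;s),dB_x\rangle,\qquad D_y(z)=\int_y^\infty\varphi(x)\langle u^Q(x-y;z),dB_x\rangle.$$
Let $O'$ be the path $O^\varphi$ with $\sigma$ replaced by $\bar\sigma-m\sigma$.

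By (18) and stochastic Fubini, Lemma 1 applies with $O=mO^\varphi+O'$. So almost surely, for all flows,
$$m[\mu,O^\varphi]=\langle\mu_0,D_0-O'_0\rangle+\int_0^{2Y}\langle f_y,D_y-U_y-O'_y\rangle\,dy. \tag{20}$$

The standard deviations of the entries on the right are bounded as follows.

- For $D_0$, use the third line of (19).
- For $y\le Y/2$, all relevant lags $x-y$ lie in $[Y/2,2Y]$. So the second line of (19) applies to $D_y-U_y$. The term $O'_y$ carries a factor $e^{-Y/2}$ and is negligible.
- For $y>Y/2$, use the first line of (19) together with (17).

A centered Gaussian $\zeta$ with standard deviation $v$ satisfies $\mathbb E(|\zeta|-v\sqrt{2\Lambda})_+\le ve^{-\Lambda}$. All the standard deviations in (20) are $O(TH\sqrt Y)$, and $f_y(z)\le1$. So in the expected supremum we may replace each entry by $\sqrt{2\Lambda}$ times its standard deviation, at negligible cost.

By (13), we obtain
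$$m\sqrt{\eta_*}\;w(\varphi)\lesssim\Lambda\big(Y\varepsilon+Y^2\eta_*H\big)\lesssim\Lambda^2Y\varepsilon.$$
The last step uses $Y\eta_*H\lesssim\Lambda H^3/T\le\Lambda\varepsilon$. Finally, $m\gtrsim Y/\Lambda^2$ and $\eta_*\asymp Y/(\Lambda T)$, which gives Lemma 4. ∎

## Appendix D. The entropy bound (Theorem 2)

Let $X(\mu)$ be the Gaussian process inside the absolute value in (3). By separability, it suffices to bound its maximum over a finite subset of $\mathcal F_\varepsilon$.

Let $\mu$ be the maximizer, which depends on $B$, and let $\bar\mu=\mathbb E\mu\in\mathcal F_\varepsilon$. Every flow is generated by the Markov policy $\pi_y(a\mid s)\propto f_y(s,a)$. Given $B$, draw a trajectory $(z_y)$ from $\mu$, and set
$$\Xi=\sum_z\sigma(z)\int\mathbf 1\{z_y=z\}\sqrt{1+y}\,dB_y(z),\qquad v=\int\sigma^2(z_y)(1+y)\,dy.$$
Both integrals stop at the killing time. Then $\mathbb E\Xi=\mathbb E\max X$, and Lemma 2 gives $\mathbb Ev\le H^2+H^3\le2H^3$.

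Compare this with the reference law under which the trajectory is drawn from $\bar\mu$, independently of $B$. Under the reference law, $e^{\lambda\Xi-\lambda^2v/2}$ has mean one. The Donsker–Varadhan inequality, optimized over $\lambda>0$, gives
$$\mathbb E\max X\le2\sqrt{H^3\,\mathrm{KL}},$$
where $\mathrm{KL}$ is the relative entropy of the joint law with respect to the reference law.

The two laws differ only in the initial pair and the action choices. Let $F=\int\bar f_y\,dy$ and $\pi^F(a\mid s)\propto F(s,a)$. The chain rule and the log-sum inequality give
$$\mathrm{KL}\le\log|\mathcal Z|+\int_0^\infty\Big\langle\bar f_y,\log\frac1{\bar\pi_y}\Big\rangle dy\le\log|\mathcal Z|+\Big\langle F,\log\frac1{\pi^F}\Big\rangle.$$

By (2), $F/\gamma$ is the discounted occupancy measure of $\pi^F$ from the initial law $\bar\mu_0P$. The suboptimality of this policy is $\langle F,g\rangle/\gamma\le2\varepsilon$. So the last term is at most $\mathcal E_{2\varepsilon}$.

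Finally, fix any $\mu^\circ\in\mathcal F_\varepsilon$. By symmetry, $W_\varepsilon\le2\,\mathbb E\sup X+\mathbb E|X(\mu^\circ)|$. Lemma 2 gives $\mathbb E|X(\mu^\circ)|\le\sqrt{2H^3}$, and the theorem follows. ∎

## Appendix E. Comparison with the pl-in estimator (Theorem 3)

### E.1 A static width

Let $\zeta$ be a standard Gaussian vector on $\mathcal Z$, and let $O^\circ$ be the constant path with entries $\sigma(z)\zeta(z)$. Then $[\mu,O^\circ]=\langle\int\mu_y\,dy,O^\circ\rangle$. Set
$$W^\circ_\varepsilon=\mathbb E\sup_{\mathcal F_\varepsilon}|[\mu,O^\circ]|.$$
We claim that
$$T_{\mathsf{MB}}(\varepsilon)\lesssim L\big((W^\circ_\varepsilon)^2/\varepsilon^2+H^2/\varepsilon\big). \tag{21}$$

Let the number $n$ of samples per pair be a large constant multiple of the right side, so that $\log n\lesssim L$. The bounds below hold with probability at least $1-(\varepsilon/H)^3$.

Let $\widehat P$ and $\widehat V$ be the empirical kernel and its optimal value. The error $\widehat\Delta=\widehat Q-Q^\star$ solves
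$$\widehat\Delta=\widehat\xi+\chi+\gamma P\mathsf M\widehat\Delta,\qquad \widehat\xi=\gamma(\widehat P-P)V^\star,\qquad \chi=\gamma(\widehat P-P)(\widehat V-V^\star).$$

To bound $\chi$, freeze coordinate $s$ of the empirical Bellman equation at a value $v$. The resulting fixed point is independent of the samples drawn at $s$. It is 1-Lipschitz in $v$, and it equals $\widehat V$ when $v=\widehat V(s)$. Hoeffding's inequality on a grid of $[0,H]$ with spacing $H/n$ therefore gives
$$\|\chi\|\lesssim\sqrt{L/n}\,\|\widehat\Delta\|+H/n.$$

Strong approximation gives a coupling with $\|\widehat\xi-O^\circ/\sqrt n\|\lesssim HL/n$. Let $D$ solve $D=O^\circ/\sqrt n+\gamma P\mathsf MD$. By contraction,
$$\|\widehat\Delta-D\|\lesssim H\sqrt{L/n}\,\|\widehat\Delta\|+H^2L/n.$$
Gaussian concentration and Lemma 1 give $\|D\|\lesssim\sqrt{L/n}\,W^\circ_\varepsilon$. Hence $\|\widehat\Delta\|\le\varepsilon/2$. Since $\|\widehat\Delta\|\le H$ always, (21) follows.

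### E.2 Proof of part (a)

Let $Y=H\log H$, and realize the Gaussian vector as
$$\zeta=\big(\log(1+Y)\big)^{-1/2}\int_0^Y(1+y)^{-1/2}\,dB_y.$$
Then
$$\mathbb E[X(\mu)\mid\zeta]=\big(\log(1+Y)\big)^{-1/2}\Big\langle\int_0^Y\mu_y\,dy,\ O^\circ\Big\rangle.$$
The remaining occupancy $\int_Y^\infty\mu_y\,dy$ has mass one. Also $\sigma_{\max}\lesssim W_\varepsilon$, because a flow started at $z$ has $\mu_y(z)\ge e^{-y}$. Jensen's inequality thus gives $W^\circ_\varepsilon\lesssim\sqrt L\,W_\varepsilon$. The first inequality now follows from (21) and Theorem 1(b).

For the second, $\widehat\Delta=\widehat\xi+\gamma\widehat P(\widehat V-V^\star)$ implies $\|\widehat\xi\|\le2\|\widehat\Delta\|$. So $T_{\mathsf{MB}}(\varepsilon)\ge\sigma_{\max}^2/(4\varepsilon^2)$. Combine this with Lemma 3 and Theorem 1(a). ∎

### E.3 Proof of part (b)

Consider the MDP of Section 5. Write $\sigma\asymp\sqrt H$ for the noise level of *move*. Every flow has zero loss.

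**The static width is small.** Let $\omega$ be the larger absolute value of the two group averages of $O^\circ(\cdot,\text{move})$. Take
$$U(s)=O^\circ(s,\text{move})+\|O^\circ\|+H\omega\ \ge0.$$
Then $D=O^\circ+\gamma PU$ satisfies $D\le U$ for both actions. Identity (6), applied to $O^\circ$ and to $-O^\circ$, gives $|[\mu,O^\circ]|\le2\|O^\circ\|+H\omega$. Hence
$$W^\circ_\varepsilon\lesssim\sigma\big(\sqrt{\log N}+H/\sqrt N\big)\lesssim\sqrt{H\log H}.$$
By (21), $T_{\mathsf{MB}}(\varepsilon)=\widetilde O(H/\varepsilon^2)$ for $\varepsilon\le1/H$.

**The time-resolved width is large.** Write $O_y(s)=O^\varphi_y(s,\text{move})$ with $\varphi(y)=\sqrt{1+y}$. Its variance is $\sigma^2(3+2y)/4$. For $x\ge y$,
$$\mathbb E[O_x(s)\mid O_y]=e^{-(x-y)}\,\frac{3+2x}{3+2y}\,O_y(s).$$

Pair up the states within each group, and start from the uniform law on the *move* pairs. Use the following noise-dependent rule.

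- On arriving at $s$ by a move at time $y$, move again if $O_y(s)$ exceeds the value at the partner of $s$.
- Otherwise, wait for one ring and then move.

Partners have equal arrival rates, and exactly one of them moves at once. The arrival rates are therefore deterministic. The ratio $\varrho$ of waiting mass to moving mass solves
$$\varrho'=\gamma\big(\tfrac12-\tfrac\varrho2-\varrho^2\big),\qquad\varrho(0)=0.$$
So $\varrho\le1/2$, and the total arrival rate is at least $\frac12e^{-y/H}$.

Let $h_y=\sigma\sqrt{(3+2y)/(4\pi)}$ be the expected maximum of $O_y$ over two partners. In (5), the partner that moves at once collects $h_y$ in expectation. The one that waits collects
$$-\gamma h_y\int_0^\infty e^{-2j}\Big(1+\frac{2j}{3+2y}\Big)dj\ \ge\ -\frac23h_y.$$
The initial term of (5) has mean zero. Therefore
$$W_\varepsilon\ge\frac1{12}\int_0^\infty e^{-y/H}h_y\,dy\gtrsim\sigma H^{3/2}\asymp H^2.$$
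Theorem 1(b) gives $T_{\mathsf Q}(\varepsilon)=\widetilde\Omega(H^4/\varepsilon^2)$. ∎
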